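# On rescheduling a single machine around arbitrarily many disruptions: an approximation scheme with (1+ε) speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs on a single machine have been sequenced to minimize their total weighted completion time. Before processing begins, the planner learns of an arbitrary number of intervals in which the machine will be unavailable. No job may be interrupted, and no completion time may move by more than a common bound $k$. The objective is the total weighted completion time plus a multiple of the maximum time deviation. An FPTAS is known for one disruption, but with two even feasibility is NP-hard.

We show that an arbitrarily small increase in speed removes this barrier. For every fixed $\epsilon>0$, whenever a feasible unit-speed schedule exists, we compute in polynomial time a schedule at speed $1+\epsilon$ that obeys the bound $k$ exactly and costs at most $1+\epsilon$ times the unit-speed optimum. Unless P = NP, the extra speed is necessary, the running time cannot be polynomial in $1/\epsilon$, and the result fails for job-dependent bounds. The proof also gives a PTAS for makespan minimization on uniformly related machines with inclusion-free interval restrictions.

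## 1 Introduction

A production schedule is also a set of promises to customers and suppliers. When maintenance or a shortage of staff takes a machine out of service, the planner must find a schedule that is still efficient and stays close to the promised times. Over a realistic horizon, a machine is taken out of service many times.

The approximation schemes known for this task handle one disruption. They rely on the fact that one disruption cuts the schedule into two parts, the second of which has unlimited room. With many disruptions, the jobs must be packed into many periods of very different lengths, and each job can reach only the periods near its planned time. In this paper we solve this general problem to any fixed accuracy, provided that the machine may run slightly faster than in the schedule we compare with.

### 1.1 Problem description and definitions

There are $n$ jobs $1,\dots,n$. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$. Let $P=\sum_j p_j$ and $W=\sum_j w_j$. For a job set $A$ we write $p(A)=\sum_{j\in A}p_j$, and likewise for other quantities.

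The jobs are indexed in *weighted shortest processing time* (WSPT) order, $w_1/p_1\ge\dots\ge w_n/p_n$. The *original schedule* $\pi^*$ runs them in this order from time $0$ without idling, which is optimal if there is no disruption [24]. In $\pi^*$, job $j$ starts at $S_j^*$ and completes at $C_j^*$.

All disruptions are known at time $0$. They leave the machine available in $m$ *periods* $[a_i,b_i]$, where
$$0\le a_1<b_1<a_2<\dots<a_m<b_m\le\infty .$$
The finite endpoints are integers, and $m$ is part of the input.

A *schedule $\sigma$ at speed $v\ge1$* gives each job $j$ an interval of length $p_j/v$ inside one period, and these intervals do not overlap. With $C_j(\sigma)$ the completion time of $j$, let
$$Z(\sigma)=\sum_j w_jC_j(\sigma),\qquad \Delta_{\max}(\sigma)=\max_j|C_j(\sigma)-C_j^*| .$$
Given an integer $k\ge0$, the schedule is *feasible* if $\Delta_{\max}(\sigma)\le k$. Given a rational $\mu\ge0$, the objective is to minimize $\mu\Delta_{\max}+Z$. We write OPT for the minimum over feasible schedules at speed $1$.

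### 1.2 Related research

Hall and Potts studied rescheduling under deviation bounds for new orders [7] and for delayed jobs [8]. Lendl, Pferschy and Rener [15] gave an FPTAS for new orders with weighted completion times. For one machine disruption, Liu and Ro [18] treated the makespan and the maximum lateness. Luo, Luo, Goebel and Lin [19] gave a pseudo-polynomial algorithm and an FPTAS for our objective with one disruption, and their paper is our starting point. Yin, Cheng and Wang [25] considered parallel machines, with an approximation scheme again for one disruption.

Without the deviation bound, the problem with one unavailable interval is NP-hard [14] and has an FPTAS [11]. For arbitrarily many intervals there are a constant-factor approximation [4] and a PTAS [22], but both allow an interrupted job to be resumed. Comparing with a slightly slower optimum is the resource augmentation model of Kalyanasundaram and Pruhs [12]. Im, Li, Moseley and Torng [10] used it to obtain quasi-polynomial algorithms for several non-preemptive problems.

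Our feasibility question amounts to makespan minimization on uniformly related machines where each job is restricted to an interval of machines. The intervals are *inclusion-free*: if one contains another, the two share an endpoint. The rounding of Lenstra, Shmoys and Tardos [16] gives ratio $2$ for this problem. A PTAS is known when there are no restrictions [9], and when the machines are identical [13, 23]. For related machines with inclusive processing sets, Epstein and Levin [3] gave a PTAS for a special case, and Leung and Ng [17] gave a fast $4/3$-approximation. Bhaskara et al. [1] gave a quasi-polynomial scheme for the related setting of rank-two processing times. For general intervals there is no PTAS unless P = NP, even on identical machines [20, 21].

Among these works, [19] is the closest to ours in its model, and [9, 13, 23] are the closest in the packing problem solved.

### 1.3 Our contributions and organization

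Our main result, Theorem 9, is a deterministic algorithm with running time $(n+m)^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input length. Whenever a feasible unit-speed schedule exists, it returns a feasible schedule at speed $1+\epsilon$ with objective value at most $(1+\epsilon)\mathrm{OPT}$. Nothing is assumed about the number, lengths or spacing of the disruptions.

For $\mu=0$ the additive error is at most $\epsilon\min\{\mathrm{OPT},kW\}$ (Theorem 8). The guarantee therefore stays meaningful when $k$ is small compared with the horizon. To our knowledge, no scheme with speed $1+\epsilon$ was known for arbitrarily many disruptions and non-resumable jobs, even without the deviation bound.

Section 2 reduces rescheduling to a packing problem. Section 3 proves the main technical result: there is a polynomial-size family of job sets such that every packing, once jobs of equal size are sorted, can be slightly perturbed to have all its prefixes in the family. Section 4 derives the approximation scheme and the PTAS for related machines, and proves the hardness statements. Section 5 concludes.

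We borrow the exchange argument of Lemma 1(b) and the geometric search over $\Delta_{\max}$ from [19]. Bin patterns with relaxed capacities [9], rounding relative to powers of two [5], and the packing of divisible sizes [2] are standard tools.

## 2 Preliminaries

### 2.1 Structure of a schedule within one period

Job $j$ is *eligible* for period $i$ if
$$b_i\ge C_j^*-k\quad\text{and}\quad a_i\le S_j^*+k. \tag{1}$$
A feasible unit-speed schedule puts every job in a period for which it is eligible. We assume that such a schedule exists. The eligible periods of $j$ then form a nonempty interval $[l_j,u_j]$, and
$$l_1\le\dots\le l_n,\qquad u_1\le\dots\le u_n. \tag{2}$$

Let $r_j=\max\{0,C_j^*-k\}$. For a job set $A$, a period $i$ and a speed $v$, define the *canonical* completion times and their cost by
$$C_j^v(i,A)=\max\Big\{r_j,\ a_i+\frac{p(A\cap\{1,\dots,j\})}{v}\Big\},\qquad Z^v(i,A)=\sum_{j\in A}w_jC_j^v(i,A). \tag{3}$$

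**Lemma 1.** *Let $v\ge1$.*

*(a) Suppose all jobs of $A$ are eligible for period $i$ and $p(A)\le v(b_i-a_i)$. Then the canonical times schedule $A$ at speed $v$ inside that period, with all deviations at most $k$.*

*(b) Every speed-$v$ schedule of $A$ in period $i$ with $C_j\ge r_j$ for all $j\in A$ costs at least $Z^v(i,A)$.*

*Proof.* (a) The second term of the maximum in (3) is positive, so we may replace $r_j$ there by $C_j^*-k$. From one job of $A$ to the next job $j$, both terms then grow by at least $p_j/v$. Hence the jobs do not overlap. They lie in $[a_i,b_i]$ by (1) and the bound on $p(A)$. If $f$ is the first job of $A$, the second term is at most
$$S_f^*+k+p_f+p_{f+1}+\dots+p_j=C_j^*+k .$$

(b) Suppose $j'>j$ and $j'$ immediately precedes $j$. Start $j$ when $j'$ completes, which is allowed since $r_j\le r_{j'}$, and then swap the two jobs. Job $j$ now completes after the old starting time of $j'$, which is at least $C_{j'}^*-k-p_{j'}\ge C_j^*-k$. Job $j'$ completes later than before. By the WSPT order, the cost does not increase. Repeating this sorts the jobs by index, and then each completion time is at least the canonical one. ∎

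Thus it suffices to choose a period for each job. The lemma also shows that the problem without a deviation bound is the case $k=a_m+P$.

### 2.2 The packing problem

Let $Q\ge32$ be a power of two, and let $\delta=1/Q$. Constants hidden in $O(\cdot)$ are absolute, and logarithms are binary. The *standard sizes* are the numbers $q2^e$ with integers $Q\le q<2Q$ and $e\in\mathbb Z$. Those with the same $q$ form a *chain*. Rounding a positive number up to a standard size multiplies it by at most $1+\delta$.

A *packing instance* has bins $1,\dots,m$, whose capacities $c_i$ are standard or zero. It has jobs with standard sizes $s_j$ and intervals $[l_j,u_j]$ that satisfy (2). Let
$$B=\max_j\sum_{i=l_j}^{u_j}c_i .$$
A *$\lambda$-packing* $\alpha$ puts each job $j$ in a bin $\alpha(j)\in[l_j,u_j]$, with load at most $\lambda c_i$ in bin $i$. It is *sorted* if $\alpha(j)\le\alpha(j')$ whenever $j<j'$ and $s_j=s_{j'}$. Its *prefix sets* are $D_t(\alpha)=\{j:\alpha(j)\le t\}$.

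Any packing can be sorted by exchanging jobs of equal size. Indeed, $j<j'$ and $\alpha(j)\ge\alpha(j')$ imply
$$l_j\le l_{j'}\le\alpha(j')\le\alpha(j)\le u_j\le u_{j'}. \tag{4}$$

In the rescheduling instance, call $j$ *movable* if $l_j<u_j$. Let $\mathcal P_i$ be the set of jobs with $l_j=u_j=i$, and let
$$\hat c_i=\min\{4k,\ b_i-a_i-p(\mathcal P_i)\}\ge0 .$$
The *associated packing instance* consists of the movable jobs. The size $s_j$ is $p_j$ rounded up to a standard size. The capacity $c_i$ is $(1+\delta)\hat c_i$ rounded up in the same way, with zero left unchanged.

**Lemma 2.** *The movable jobs eligible for any one period have total processing time at most $4k$. Moreover, $B\le11k$.*

*Proof.* A job eligible for both $i$ and $i+1$ has $[S_j^*,C_j^*]\subseteq[a_{i+1}-k,\ b_i+k]$, an interval of length at most $2k$. A movable job eligible for $i$ is also eligible for $i-1$ or $i+1$. This gives the first claim.

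By (1), the periods strictly between $l_j$ and $u_j$ have total length at most $a_{u_j}-b_{l_j}\le2k$. Hence $B\le(1+\delta)^2(4k+2k+4k)\le11k$. ∎

For a feasible unit-speed schedule $\tau$, let $E(\tau)=\sum_jw_j(C_j(\tau)-r_j)$. Since $Z(\tau)\ge Z(\pi^*)$, we have
$$\Lambda:=\sum_jw_j\min\{k,C_j^*\}\ \le\ E(\tau)\ \le\ \min\{Z(\tau),2kW\}. \tag{5}$$

**Lemma 3.** *For every feasible unit-speed schedule $\tau$, the associated instance has a sorted $1$-packing $\alpha$ such that the sets $A_i=\mathcal P_i\cup\alpha^{-1}(i)$ satisfy*
$$p(A_i)\le(1+\delta)(b_i-a_i)\quad\text{and}\quad\sum_iZ^{1+\delta}(i,A_i)\le Z(\tau)+\delta E(\tau).$$

*Proof.* By Lemma 2, $\tau$ induces a $1$-packing. Keep the completion times of $\tau$ and raise the speed to $1+\delta$. A movable job now fits into the time interval that $\tau$ gave to any movable job of the same size.

While two such jobs $j<j'$ complete in the wrong order, exchange their completion times. This preserves eligibility by (4). It preserves the inequalities $C_j\ge r_j$ because $r_j\le r_{j'}$. We end with a sorted $1$-packing $\alpha$ and a schedule $\tau'$ at speed $1+\delta$.

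Let $\bar w_j=w_js_j/p_j$ for movable jobs, and $\bar w_j=w_j$ for the others. Among movable jobs of one size, $\bar w_j$ is nonincreasing in $j$. So no exchange increases $\sum_j\bar w_jC_j$, and
$$\sum_jw_j(C_j(\tau')-r_j)\le\sum_j\bar w_j(C_j(\tau')-r_j)\le\sum_j\bar w_j(C_j(\tau)-r_j)\le(1+\delta)E(\tau).$$
Thus $Z(\tau')\le Z(\tau)+\delta E(\tau)$. Now apply Lemma 1(b) in each period. ∎

## 3 A polynomial family of prefix sets

This section concerns an arbitrary packing instance with at most $n$ jobs. A prefix set of a sorted packing is specified by one counter per size. Even $\Theta(\log n)$ sizes give $n^{\Theta(\log n)}$ possibilities, and we must reduce this to a polynomial.

The idea is that each large object can carry a few extra objects of every much smaller size at negligible cost. A counter then needs only a precision proportional to the number of much larger objects. The number of bits it needs is the logarithm of a ratio of two counts, and these logarithms telescope.

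We say that some data have a *short code* if a fixed decoder recovers them from the instance and a string of $\mathrm{poly}(Q)\log(n+m)$ bits. The decoder may take $2^{\mathrm{poly}(Q)}$ times polynomial time. An integer $y$ is written in self-delimiting form with $O(\log(2+|y|))$ bits.

We use the following bound repeatedly. Let $f$ be positive and nonincreasing on a range of standard sizes, with $\max f/\min f\le\Phi$, and let $\Gamma\ge2$ be a power of two. Then
$$\sum_s\log\frac{f(s)}{f(\Gamma s)}\le Q\log\Gamma\cdot\log\Phi, \tag{6}$$
where the sum is over all $s$ such that $s$ and $\Gamma s$ lie in the range. This holds because the standard sizes split into $Q\log\Gamma$ geometric progressions of ratio $\Gamma$.

### 3.1 Rounding a growing vector

For a nonnegative vector $x$, let $|x|$ be the sum of its coordinates.

**Lemma 4.** *Let $x(t)\in\mathbb Z_{\ge0}^K$ and $e(t)\in\mathbb Z_{\ge0}$ be nondecreasing in $t=0,\dots,T$, and zero at $t=0$. Let $\gamma(t)$ be the largest power of two not exceeding $e(t)+1$. Then there is a nondecreasing sequence of integer vectors $y(t)\ge x(t)$ such that $|y(t)|=|x(t)|+Ke(t)$ and at most one coordinate of $y(t)$ is not divisible by $\gamma(t)$.*

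*Proof.* Obtain $\bar x(t)$ by rounding each coordinate of $x(t)$ up to a multiple of $\gamma(t)$. This sequence is nondecreasing, since $\gamma(t)$ divides $\gamma(t+1)$.

Form a monotone lattice path through $\bar x(0),\dots,\bar x(T)$. Between two consecutive vectors, the path raises the first coordinate to its new value, then the second, and so on. After $\bar x(T)$ it raises the first coordinate forever.

Let $y(t)$ be the point of the path with coordinate sum $|x(t)|+Ke(t)$. This sum is nondecreasing in $t$ and at least $|\bar x(t)|$, so $y(t)$ lies at or beyond $\bar x(t)$. Every such point has at most one coordinate that is not divisible by $\gamma(t)$. ∎

### 3.2 One block of bins

Consider consecutive bins, renumbered $1,\dots,T$, and two disjoint job sets. The *forward* jobs $\mathcal A^+$ may move to the left within the block. The *backward* jobs $\mathcal A^-$ may move to the right.

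**Lemma 5.** *Let $\alpha$ be a sorted assignment of $\mathcal A^+\cup\mathcal A^-$ to these bins, with loads at most $c_i$. There is an assignment $\beta$ with loads at most $(1+O(\delta))c_i$ such that:*

*(a) $\beta\le\alpha$ on $\mathcal A^+$ and $\beta\ge\alpha$ on $\mathcal A^-$;*

*(b) for every $t$, the set $D_t(\alpha)\triangle D_t(\beta)$ has total size $O(\delta)\sum_{i=1}^Tc_i$;*

*(c) for every $t$, the set $D_t(\beta)$ has a short code, given the block, $t$ and $\mathcal A^\pm$.*

*Proof.* Let $I$ be a prefix or suffix of the block. Write $c(I)$ for its total capacity and $c_I$ for its largest capacity. A standard size $s$ is *relevant* for $I$ if $\delta c_I/n<s\le c_I$. There are $O(Q\log(Qn))$ relevant sizes. Bins of capacity zero stay empty throughout.

**Step 1: slots and patterns.** Consider a bin of capacity $c>0$, and treat the two directions separately. Give each job larger than $\delta^2c$ a *slot* of its own size.

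For each chain, pack its remaining jobs in nonincreasing order into slots whose size is the member of the chain in $(\delta^2c/2,\delta^2c]$. By divisibility, all these slots but the last are full. The unused space is thus at most $Q\delta^2c=\delta c$ per direction.

A *pattern of type $c$* lists a number of slots for each direction and each standard size in $(\delta^2c/2,c]$, with total slot size at most $(1+2\delta)c$. It is a vector of dimension $d=2Q(2\log Q+1)$ with entries at most $4Q^2$. So the number $K_c$ of such patterns is at most $K=(4Q^2+1)^d$. Each bin of capacity $c$ now has one pattern of type $c$.

**Step 2: rounding the patterns.** Let $\Gamma$ be the least power of two with $\Gamma\ge Q^2K^2$, so $\log\Gamma=\mathrm{poly}(Q)$. Fix a positive capacity $c$ that occurs in the block. Its *sponsors* are the bins of capacity at least $\Gamma c$. Let $e'$ be half their number, rounded down. Let $h$ be the position of the $e'$-th sponsor, with $h=0$ if $e'=0$. We replace the patterns of type $c$ in three operations.

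1. For $0\le t\le h$, let $x(t)\in\mathbb Z_{\ge0}^{K_c}$ count the patterns of type $c$ in $[1,t]$, and let $e(t)$ count the sponsors there. Apply Lemma 4, and give bin $t$ the multiset of patterns $y(t)-y(t-1)$.
2. Do the same on $(h,T]$ from right to left, counting only the last $e'$ sponsors.
3. Give every sponsor $K_c$ further copies of every pattern of type $c$.

A bin of capacity $c$ receives one pattern of type $c$. A sponsor receives at most $2K^2$, and other bins receive none. The standard sizes up to $c_i/\Gamma$ sum to at most $2Qc_i/\Gamma$. Hence, over all types, the patterns that bin $i$ receives as a sponsor have total size $O(\delta c_i)$.

We claim that every prefix and every suffix contains each pattern at least as often as before. For a prefix $[1,t]$ with $t\le h$, this is Lemma 4. For $t>h$, the count on $[1,t]$ is the count on $[1,h]$, plus the count on $(h,T]$, minus the count on $(t,T]$. After operations 1 and 2, the first two counts have not decreased, and the third has increased by at most $K_ce'$. Operation 3 makes up this deficit, since $[1,t]$ contains at least $e'$ sponsors. Suffixes are symmetric.

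So in every prefix or suffix $I$, the new multiset of patterns contains the old one. The surplus has at most $2K^2$ patterns of type $c$ for each sponsor of $c$ in $I$, and hence total size $O(\delta)c(I)$. Therefore, in each direction,
$$\text{total slot size in }I\ \le\ \text{load of that direction in }I\text{ under }\alpha\ +\ O(\delta)c(I). \tag{7}$$

We next show that the numbers of slots in $I$ of the relevant sizes have a short code. Only types $c$ relevant for $I$ contribute to these numbers. Fix such a type. The contribution of operation 3 is known from the instance. The rest is a signed sum of at most three vectors $\sum_\kappa y_\kappa\kappa$, where $\kappa$ ranges over the patterns. Each $y$ comes from Lemma 4 and belongs to $I$, to its complement $\bar I$, or to one of the parts $[1,h]$ and $(h,T]$.

The number $|y|$ and the corresponding unit $\gamma$ are known from the instance. By Lemma 4,
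$$\sum_\kappa y_\kappa\kappa=\gamma\,\omega+(|y|\bmod\gamma)\,\kappa_0$$
for some pattern $\kappa_0$ and some nonnegative integer vector $\omega$ with entries at most $4Q^2|y|/\gamma$. We record $\kappa_0$ and $\omega$.

Let $N(x,I')$ be one plus the number of bins in $I'$ of capacity at least $x$. Then
$$|y|\le K\,N(c,I')\qquad\text{and}\qquad\gamma\ge N(\Gamma c,I')/4 .$$
Here $I'=I$ or $I'=\bar I$ in the first two cases, and $I'=[1,T]$ for either part. The second inequality uses $e'+1\ge N(\Gamma c,[1,T])/2$. Type $c$ therefore costs at most
$$\mathrm{poly}(Q)\Big(1+\sum_{I'\in\{I,\ \bar I,\ [1,T]\}}\log\frac{N(c,I')}{N(\Gamma c,I')}\Big)$$
bits. The three intervals do not depend on $c$. By (6), the sum over the relevant types is $\mathrm{poly}(Q)\log(n+m)$.

**Step 3: subdividing the slots.** We describe the forward direction. The backward direction is obtained by reversing the order of both the bins and the jobs.

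Number the slots of each size from the left. Move the contents of the $r$-th old slot into the $r$-th new slot of that size. By Step 2, no job moves to the right.

Treat each chain separately, and process its sizes in decreasing order, down to the smallest job size. Before size $s$ is processed, the following invariant holds:

- Every job of the chain is in a slot of the chain, no further right than under $\alpha$, and no slot is overfull.
- Every slot of the chain larger than $s$ is *closed*. It is empty or holds one job of its own size, and it will not be changed again in this step.

Let $Y_{s'}(t)$ be the number of closed slots of size $s'$ in $[1,t]$. A slot of size $s$ is of *kind 1* if it holds a job of size $s$, and of *kind 2* otherwise. Let $x(t)\in\mathbb Z_{\ge0}^2$ count the two kinds in $[1,t]$. Summing within the chain, let
$$e(t)=\sum_{s'\ge Qs}Y_{s'}(t).$$

For each closed slot of size at least $Qs$, create two new slots of size $s$ in the same bin. Apply Lemma 4 in dimension $2$. The prefix $[1,t]$ now has exactly $|y(t)|$ slots of size $s$. Relabel them so that, for every $t$, this prefix has $y_1(t)$ slots of kind 1 and $y_2(t)$ of kind 2. Since $y(t)\ge x(t)$, the old contents can be transferred, kind by kind, without moving to the right.

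Close the slots of kind 1, so that $Y_s(t)=y_1(t)$. Cut each slot of kind 2 into two slots of size $s/2$. Its jobs have sizes dividing $s/2$ and total size at most $s$, so they fit into the two halves. This restores the invariant.

A closed slot of size $s'$ causes new slots of total size at most $4\delta s'$ to be created. Suppose the forward slots in a bin have total size $V$ after Step 2, and its closed forward slots have total size $Y$ at the end. Then $Y\le V+4\delta Y$, that is,
$$Y\le V/(1-4\delta). \tag{8}$$

Fix $I=[1,t]$, which contains no slot larger than $c_I$. We encode $Y_s(t)$ for the processed sizes relevant for $I$, from the largest down. On reaching $s$, the decoder knows $e(t)$ and $\gamma(t)$. It also knows $|y(t)|$. This is the number of slots of size $s$ from Step 2, plus twice the number of slots of size $2s$ that were cut, plus $2e(t)$.

By Lemma 4, $y_1(t)$ is congruent to $0$ or to $|y(t)|$ modulo $\gamma(t)$. So one bit and the integer $\lfloor y_1(t)/\gamma(t)\rfloor$ determine $y(t)$. This integer is at most $2N'(s)/N'(Qs)$, where $N'(s)=1+\sum_{s'\ge s}Y_{s'}(t)$, again summing within the chain. For relevant $s$, (8) gives $N'(s)=O(mnQ)$. By (6), these numbers have a short code, also when taken over all $Q$ chains.

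**Step 4: assigning the jobs.** For each size, put the $r$-th forward job in index order into the $r$-th closed slot from the left. By the invariant, every prefix has at least as many closed slots of that size as $\alpha$ has forward jobs of that size there. Since $\alpha$ is sorted, no job ends up to the right of its bin under $\alpha$.

Finally, move each forward job $j$ to the leftmost bin $i$ with $s_j\le\delta c_i/n$, if such a bin lies to the left of its present bin. This adds at most $\delta c_i$ to bin $i$. Together with the backward direction, this defines $\beta$.

Property (a) holds by construction. The load bound follows from Step 2 and (8).

The forward jobs in $I=[1,t]$ under $\beta$ include those under $\alpha$. By (7) and (8), their total size is larger by $O(\delta)c(I)$. The same holds for the backward jobs in $(t,T]$. This proves (b).

The forward jobs in $I$ under $\beta$ are exactly the following: all those of size at most $\delta c_I/n$, and the first $Y_s(t)$ of each relevant size $s$ (all of them, if there are fewer). The backward jobs in $(t,T]$ are described symmetrically. This proves (c). ∎

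### 3.3 Dividing jobs between two blocks

Let $\mathcal G$ be a nonempty set of jobs whose intervals all contain a bin $z$. We need a short code that says which jobs go to bins up to $z$ and which go beyond it.

**Lemma 6.** *For every sorted $1$-packing $\alpha$ there is a partition $\mathcal G=\mathcal G^-\cup\mathcal G^\circ\cup\mathcal G^+$, with a short code given $\mathcal G$ and $z$, such that:*

*(a) $\alpha\le z$ on $\mathcal G^-$ and $\alpha>z$ on $\mathcal G^+$;*

*(b) $\mathcal G^\circ$ has total size at most $3\delta B$;*

*(c) a polynomial-time rule, using only the instance and $\mathcal G^\circ$, assigns the jobs of $\mathcal G^\circ$ within their intervals, with load at most $4\delta c_i$ in bin $i$.*

*Proof.* For a standard size $x$, let
$$M(x)=\min_{j\in\mathcal G}\ \sum_{i\in[l_j,u_j]:\ c_i\ge x}c_i ,$$
and let $j_x$ be the first job attaining the minimum. The function $M$ is nonincreasing.

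Call $j\in\mathcal G$ *misplaced for $x$* if either $j\le j_x$ and $\alpha(j)>z$, or $j>j_x$ and $\alpha(j)\le z$. In the first case, $z<\alpha(j)\le u_j\le u_{j_x}$. In the second, $l_{j_x}\le l_j\le\alpha(j)\le z$. So every misplaced job lies in the interval of $j_x$. A job of size at least $x$ lies in a bin of capacity at least $x$, and therefore
$$\text{the jobs of size at least }x\text{ that are misplaced for }x\text{ have total size at most }M(x). \tag{9}$$

Let $x^*$ be the largest standard size with $M(x^*)>0$. It exists because $\alpha$ does. Some job of $\mathcal G$ has no bin larger than $x^*$ in its interval. Hence
$$x^*\le M(x)\le\min\{mx^*,B\}\qquad\text{for all }x\le x^*. \tag{10}$$

Call the standard sizes in $(\delta x^*/n,x^*]$ *middle*, and let $L=O(Q\log(Qn))$ be their number. For a middle size $s$, let $X(s)$ be the largest integer power of two not exceeding $M(s)$. Middle sizes with the same value of $X$ form a *band*. Let $\nu(s)$ be the number of sizes in the band of $s$, and let $F(s)=X(s)/\nu(s)$. Summing band by band gives, for every standard $x$,
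$$\sum_{\text{middle }s\ge x}F(s)\le2M(x). \tag{11}$$

Let $\theta_s$ be the number of jobs of $\mathcal G$ of size $s$ with $\alpha\le z$. Since $\alpha$ is sorted, they are the first $\theta_s$ jobs of that size. We define the partition size by size.

**Case 1: $s>x^*$.** By (9), no job of size $s$ is misplaced for $s$. So $\theta_s$ can be computed from the instance. Put the first $\theta_s$ jobs into $\mathcal G^-$ and the others into $\mathcal G^+$.

**Case 2: $\delta x^*<s\le x^*$.** There are $Q\log Q$ such sizes. Record $\theta_s$ in full, and divide the jobs as in Case 1.

**Case 3: $\delta x^*/n<s\le\delta x^*$.** Let $\gamma_s=\lfloor\delta F(Qs)/s\rfloor+1$. Put the first $\gamma_s\lfloor\theta_s/\gamma_s\rfloor$ jobs into $\mathcal G^-$. Put the next $\gamma_s-1$ jobs, or as many as remain, into $\mathcal G^\circ$. Put the rest into $\mathcal G^+$. The jobs put into $\mathcal G^\circ$ have total size at most $\delta F(Qs)$.

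**Case 4: $s\le\delta x^*/n$.** Put all these jobs into $\mathcal G^\circ$. Over all such sizes, their total size is at most $\delta x^*$.

Property (a) holds by construction. Every size $s$ occurring in $\mathcal G^\circ$ has $Qs\le x^*$. By (10) and (11), the jobs of $\mathcal G^\circ$ of size at least $s$ have total size at most $3\delta M(Qs)$. This proves (b).

For (c), take the jobs of $\mathcal G^\circ$ in nonincreasing order of size, breaking ties by index. Put a job of size $s$ into the first bin $i$ of its interval that has $c_i\ge Qs$ and has so far received less than $3\delta c_i$. Such a bin exists, because the bins of the interval with $c_i\ge Qs$ have total capacity at least $M(Qs)$, and less than $3\delta M(Qs)$ has been placed. Since $s\le\delta c_i$, no bin receives more than $4\delta c_i$.

It remains to encode the quotients $\lfloor\theta_s/\gamma_s\rfloor$ of Case 3. For a middle size $s$, let $x$ be the smallest size in its band. Let $\theta_s^0$ be the number of jobs of $\mathcal G$ of size $s$ and index at most $j_x$. This number is known from the instance. Put $\xi_s=s|\theta_s-\theta_s^0|$. By (9), the $\xi_s$ in the band sum to at most $M(x)<2X(x)$. Thus
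$$\sum_{\text{middle }s}\xi_s/F(s)\le2L. \tag{12}$$

We record $\lfloor\theta_s/\gamma_s\rfloor-\lfloor\theta_s^0/\gamma_s\rfloor$, whose absolute value is at most $1+Q\xi_s/F(Qs)$. This takes
$$O\Big(\log Q+\frac{\xi_s}{F(s)}+\max\Big\{0,\ \log\frac{F(s)}{F(Qs)}\Big\}\Big)$$
bits. By (12), the first two terms sum to $O(L\log Q)$.

The third term is zero if $s$ and $Qs$ lie in the same band. Otherwise it is at most $\log(X(s)/X(Qs))+\log\nu(Qs)$. By (6) and (10), the terms $\log(X(s)/X(Qs))$ sum to at most $Q\log Q\cdot\log(2m)$. For each band, at most $Q\log Q$ sizes $s$ outside it have $Qs$ inside it. So the terms $\log\nu(Qs)$ sum to at most $LQ\log Q$. The code is therefore short. ∎

### 3.4 The family

**Theorem 7.** *Given a packing instance, one can compute a family $\mathcal F$ of $(n+m)^{\mathrm{poly}(Q)}$ job sets, in time $(n+m)^{\mathrm{poly}(Q)}$ times a polynomial in the input length, with the following property. For every sorted $1$-packing $\alpha$ there is a $(1+O(\delta))$-packing $\beta$ such that:*

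*(a) $D_t(\beta)\in\mathcal F$ for all $t=0,\dots,m$;*

*(b) $D_t(\alpha)\triangle D_t(\beta)$ has total size $O(\delta B)$ for all $t$;*

*(c) $\beta(j)\le\alpha(j)$ whenever $l_j=1$.*

*Proof.* Give capacity zero to every bin that lies in no job's interval. Let $z_0=0$ and $\mathcal G_0=\{j:l_j=1\}$. For $g=1,2,\dots$, as long as ungrouped jobs remain, let $z_g=u_j$ for the first of them. Let $\mathcal G_g$ consist of the ungrouped jobs with $l_j\le z_g$. After the last group $\mathcal G_{\bar g}$, put $z_{\bar g+1}=m$ and $\mathcal G_{\bar g+1}=\emptyset$.

By (2), the jobs of $\mathcal G_0$ have $u_j\le z_1$, and for $g\ge1$ the jobs of $\mathcal G_g$ have
$$z_{g-1}<l_j\le z_g\le u_j\le z_{g+1}.$$
Call $(z_{g-1},z_g]$ *block $g$*. The intervals of $\mathcal G_{g-1}$ meet it in prefixes, those of $\mathcal G_g$ meet it in suffixes, and no other interval meets it. Its total capacity is thus at most $2B$.

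Put $\mathcal G_0^+=\mathcal G_0$. For $1\le g\le\bar g$, apply Lemma 6 to $\mathcal G_g$ and $z_g$, and assign $\mathcal G_g^\circ$ by the rule of that lemma. Parts not yet defined are empty. In block $g$, apply Lemma 5 with $\mathcal A^+=\mathcal G_{g-1}^+$ and $\mathcal A^-=\mathcal G_g^-$. This defines $\beta$.

By Lemma 5(a), every job stays in its interval and (c) holds. A bin receives jobs from at most two sets $\mathcal G_g^\circ$, so its load is at most $(1+O(\delta))c_i$.

Let $t$ lie in block $g$. The sets $D_t(\alpha)$ and $D_t(\beta)$ can differ only on $\mathcal G_{g-1}^\circ\cup\mathcal G_{g-1}^+\cup\mathcal G_g^-\cup\mathcal G_g^\circ$. So Lemmas 5(b) and 6(b) give (b).

The set $D_t(\beta)$ contains all groups before $\mathcal G_{g-1}$ and misses all groups after $\mathcal G_g$. It is therefore determined by $t$, the two codes from Lemma 6 for $\mathcal G_{g-1}$ and $\mathcal G_g$, and one code from Lemma 5. Together these form a short code.

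Run the decoder, with its time limit, on every string up to the permitted length. Let $\mathcal F$ consist of the job sets it outputs and the empty set. The decoder does not depend on $\alpha$, so (a) follows. ∎

## 4 An approximation scheme

### 4.1 A dynamic programming algorithm for μ = 0

Let $0<\epsilon\le1$ be rational, and let $v=1+\epsilon$. Let $Q$ be the least power of two above $C/\epsilon$, for a sufficiently large absolute constant $C$. The algorithm RESCHEDULE$(k,\epsilon)$ has three steps.

**Step 1.** Build the associated packing instance and the family $\mathcal F$ of Theorem 7. If there is no movable job, take $\mathcal F=\{\emptyset\}$.

**Step 2.** Set $f_0(\emptyset)=0$, and $f_0(D)=\infty$ for $D\ne\emptyset$. For $i=1,\dots,m$ and $D'\in\mathcal F$, compute
$$f_i(D')=\min_D\big\{f_{i-1}(D)+Z^v(i,A)\big\},\qquad\text{where }A=\mathcal P_i\cup(D'\setminus D).$$
The minimum is over all $D\in\mathcal F$ with $D\subseteq D'$ such that the jobs of $A$ are eligible for period $i$ and $p(A)\le v(b_i-a_i)$.

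**Step 3.** Trace back from the value of $f_m$ at the set of all movable jobs, and output the canonical schedule of each period.

The algorithm reports failure if some job has no eligible period, if some $\hat c_i$ is negative, or if Step 3 has no finite value to start from.

**Theorem 8.** *Suppose a feasible unit-speed schedule exists. Then RESCHEDULE$(k,\epsilon)$ returns a schedule $\sigma$ at speed $1+\epsilon$ with $\Delta_{\max}(\sigma)\le k$ and*
$$Z(\sigma)\le Z(\tau)+\epsilon\min\{Z(\tau),kW\}$$
*for every feasible unit-speed schedule $\tau$. Its running time is $(n+m)^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input length.*

*Proof.* There are at most $m|\mathcal F|^2$ transitions, which gives the running time. Any output is feasible by Lemma 1(a). If no job is movable, Lemma 1(b) gives $Z(\sigma)\le Z(\tau)$. So assume some job is movable. Then $k>0$ by Lemma 2.

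Take $\alpha$ and the sets $A_i$ from Lemma 3. Take $\beta$ from Theorem 7, and let $A_i'=\mathcal P_i\cup\beta^{-1}(i)$. For large enough $C$,
$$p(A_i')\le p(\mathcal P_i)+(1+O(\delta))\hat c_i\le v(b_i-a_i).$$
So the sets $D_t(\beta)$ form a path of the dynamic program, and it suffices to bound the cost of this path.

Let $C_j$ be the canonical times of the sets $A_i$ at speed $1+\delta$. Let $C_j'$ be those of the sets $A_i'$ at speed $v\ge1+\delta$. Both schedules are feasible by Lemma 1(a). By Lemma 2 and Theorem 7(b), there is an $\eta=O(\delta k)$ with
$$p\big(D_t(\alpha)\triangle D_t(\beta)\big)\le\eta\quad\text{for all }t. \tag{13}$$
We bound $\sum_jw_j(C_j'-C_j)$ over three classes of jobs.

**Case 1: jobs with $C_j^*\le k$.** These have $r_j=0$ and $l_j=1$. By Theorem 7(c), none moves to a later period. In period $i$ they run first, in WSPT order and without idling. Their cost is therefore at most their cost in any other order.

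Consider the order that first runs those also in $A_i$, by index, and then the newcomers. Each of the former completes by $C_j$. Each newcomer completes by $b_i$, and $b_i<C_j$ because it came from a later period. So the total cost of this class does not increase.

**Case 2: jobs with $C_j^*>k$ that do not move to a later period.** A job that moves to an earlier period has $C_j'<C_j$. By (13) at $t=i-1$ and $t=i$, we have $p(A_i'\setminus A_i)\le2\eta$. So a job that stays in its period has $C_j'\le C_j+2\eta$, by (3). The jobs with $C_j^*>k$ have total weight at most $\Lambda/k$. The increase in this class is thus at most $2\eta\Lambda/k$.

**Case 3: jobs with $C_j^*>k$ that move to a later period.** Let $U_x$ be the set of these jobs with $C_j\le x<C_j'$. The increase in this class is $\int_0^\infty w(U_x)\,dx$.

If $a_i\le x<a_{i+1}$, where $a_{m+1}=\infty$, then every $j\in U_x$ has $\alpha(j)\le i\le\beta(j)$ and $\alpha(j)<\beta(j)$. Hence $p(U_x)\le2\eta$ by (13). For $x<a_1$ the set $U_x$ is empty.

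Define $\rho(y)=w_j/p_j$ for $y\in(S_j^*,C_j^*]$, and $\rho(y)=0$ for $y>P$. By the WSPT order, $\rho$ is nonincreasing. Every $j\in U_x$ has $C_j^*>\max\{k,x-k\}$, because $x<C_j'\le C_j^*+k$. So the increase is at most
$$2\eta\int_0^\infty\rho(\max\{k,x-k\})\,dx=2\eta\Big(2k\rho(k)+\int_k^\infty\rho(y)\,dy\Big).$$
On the other hand,
$$\Lambda\ge\int_0^\infty\rho(y)\min\{k,y\}\,dy\ge\frac{k^2}{2}\rho(k)+k\int_k^\infty\rho(y)\,dy .$$
The increase in this class is therefore at most $8\eta\Lambda/k$.

Adding the three cases and using Lemma 3 and (5), we obtain
$$Z(\sigma)\le Z(\tau)+\delta E(\tau)+O(\delta)\Lambda\le Z(\tau)+O(\delta)\min\{Z(\tau),kW\}.$$
For large enough $C$, this is the claimed bound. ∎

### 4.2 The general case

Run RESCHEDULE$(k',\epsilon)$ for $k'=0$ and for each distinct value $k'=\min\{k,\lfloor(1+\epsilon)^e\rfloor\}$, where $e=0,1,2,\dots$. Among the schedules obtained, return one with the smallest value of $\mu\Delta_{\max}+Z$.

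**Theorem 9.** *Consider single machine rescheduling with a WSPT original schedule, any number of disruptions, a common bound $k$ and any $\mu\ge0$. If a feasible unit-speed schedule exists, the algorithm above returns a schedule $\sigma$ at speed $1+\epsilon$ with*
$$\Delta_{\max}(\sigma)\le k\qquad\text{and}\qquad\mu\Delta_{\max}(\sigma)+Z(\sigma)\le(1+\epsilon)\,\mathrm{OPT}.$$
*Its running time is $(n+m)^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input length.*

*Proof.* There are $O(\epsilon^{-1}\log(k+2))$ calls, and each has $k'\le k$.

Fix the sets $A_i$ of an optimal unit-speed schedule. The real bounds $k'\in[0,k]$ under which all jobs remain eligible for their periods form an interval with integer endpoints. This interval contains the maximum deviation of the optimal schedule. On it, $\mu k'+\sum_iZ^1(i,A_i)$ is a piecewise linear function of $k'$ with integer breakpoints. So it is minimized at an integer $k^*$.

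Lemma 1 also holds for real bounds. It gives a unit-speed schedule $\tau$ with $\Delta_{\max}(\tau)\le k^*$ and $\mu k^*+Z(\tau)\le\mathrm{OPT}$.

One call has $k^*\le k'\le(1+\epsilon)k^*$. By Theorem 8, its output has objective value at most $\mu k'+(1+\epsilon)Z(\tau)\le(1+\epsilon)\mathrm{OPT}$. ∎

### 4.3 Two further consequences

**Corollary 10.** *Let the original schedule run the jobs in any order, and suppose the jobs can be scheduled in the periods at unit speed. For fixed $\epsilon>0$, one can find in polynomial time a schedule at speed $1+\epsilon$ whose maximum deviation is at most the least possible at unit speed.*

*Proof.* Index the jobs in their original order. The WSPT order was used only to compare costs. So RESCHEDULE still returns a feasible schedule whenever the bound $k$ is attainable at unit speed. By (1) and Lemma 1(a), the least attainable bound is an integer $k^*\le a_m+P$. Binary search finds a $k$ at which the algorithm succeeds, such that $k=0$ or the algorithm fails at $k-1$. Then $k\le k^*$. ∎

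**Corollary 11.** *Makespan minimization on uniformly related machines with inclusion-free interval restrictions has a PTAS, with the number of machines part of the input.*

*Proof.* Ordering the jobs lexicographically by $(l_j,u_j)$ gives (2). Round the job sizes up to standard sizes. For a trial makespan $T$, give a machine of speed $v_i$ the capacity $(1+\delta)Tv_i$, rounded up to a standard size.

If $T$ is attainable, there is a sorted $1$-packing by (4). By Theorem 7, a dynamic program over $\mathcal F$ that checks only eligibility and loads finds a $(1+O(\delta))$-packing. Its makespan is at most $(1+O(\delta))T$. A geometric search over $T$ completes the scheme. ∎

### 4.4 Limits of the result

Parts (a) and (b) below follow from standard reductions, which we include for completeness.

**Theorem 12.** *Unless P = NP, the following hold.*

*(a) At unit speed and with two disruptions, feasibility cannot be decided in polynomial time. Without the deviation bound, and with $\mu=0$, there is no polynomial-time $2^n$-approximation.*

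*(b) No algorithm with the guarantee of Theorem 9 runs in time polynomial in the input length and $1/\epsilon$.*

*(c) Suppose each job has its own deviation bound $k_j$, and fix $1\le v<9/8$. No polynomial-time algorithm finds a feasible schedule at speed $v$ whenever one exists at unit speed.*

*Proof.* Take positive integers $p_j$ with sum $P=qT$, to be divided into $q$ sets of sum $T$. Give the jobs unit weights. Create $q$ periods of length $T$, starting at time $0$ and separated by gaps of length $1$. Add a final unbounded period starting at $2^{n+1}nP$, and let $k=2P$.

The first $q$ periods end by time $2P$, and no job can use the last period within the bound $k$. So a feasible unit-speed schedule exists exactly when the division does. Without the bound, the optimum of $Z$ is at most $2nP$ if the division exists, and exceeds $2^{n+1}nP$ otherwise. For $q=2$ this is PARTITION, which proves (a).

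For (b), take $\epsilon=1/(T+1)$. At speed $1+\epsilon$, a period of length $T$ still holds an integer load of at most $T$. So the algorithm would solve 3-PARTITION in pseudo-polynomial time, although that problem is strongly NP-hard [6].

For (c), we use a theorem of Maack, Pukrop and Rasmussen [21]: unless P = NP, makespan minimization on identical machines, with each job restricted to an interval of machines, has no polynomial-time approximation with ratio below $9/8$.

Take such an instance with $q$ machines, intervals $[l_j,u_j]$, integer sizes of sum $P_0$, and an integer target $1\le T\le P_0$. Let $R=2P_0$. Create the periods $[2Ri,\,2Ri+T]$ for $i=1,\dots,q$, and a final unbounded period starting at $2R(q+1)$.

In the original schedule, run the jobs with $l_j+u_j=e$ consecutively from time $Re$, and fill each gap with one dummy job. Give every job a weight equal to its processing time, so that this is a WSPT order. Give the dummy jobs bounds large enough to run them all in the final period. Give each other job the bound
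$$k_j=R(u_j-l_j)+P_0 .$$

Anywhere in a period $i\in[l_j,u_j]$, the deviation of job $j$ is at most $k_j$. In any other period it is at least $R(u_j-l_j)+2R-P_0>k_j$. Hence a feasible schedule at speed $v\ge1$ exists exactly when makespan $vT$ is attainable. The algorithm in (c), with binary search over $T$, would therefore be a $v$-approximation. ∎

## 5 Concluding remarks

On a single machine with a WSPT original schedule and a common deviation bound, an arbitrarily small increase in speed allows near-optimal rescheduling around any number of known disruptions, and the bound is kept exactly. The common bound makes the eligibility intervals inclusion-free. Lemma 6 depends on this property, and Theorem 12(c) shows that the result fails for job-dependent bounds.

The exponent of our running time is a large polynomial in $1/\epsilon$, and we do not know whether it can be made independent of $\epsilon$. We also leave open the weighted objective for an arbitrary original order, and the extension to parallel machines, where Lemma 1 no longer holds.

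## References

1. A. Bhaskara, R. Krishnaswamy, K. Talwar, U. Wieder. Minimum makespan scheduling with low rank processing times. *SODA*, 2013.
2. E. G. Coffman, M. R. Garey, D. S. Johnson. Bin packing with divisible item sizes. *Journal of Complexity* 3, 1987.
3. L. Epstein, A. Levin. Scheduling with processing set restrictions: PTAS results for several variants. *International Journal of Production Economics* 133, 2011.
4. L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, L. Stougie. Universal sequencing on an unreliable machine. *SIAM Journal on Computing* 41, 2012.
5. L. Epstein, J. Sgall. Approximation schemes for scheduling on uniformly related and identical parallel machines. *Algorithmica* 39, 2004.
6. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
7. N. G. Hall, C. N. Potts. Rescheduling for new orders. *Operations Research* 52, 2004.
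8. N. G. Hall, C. N. Potts. Rescheduling for job unavailability. *Operations Research* 58, 2010.
9. D. S. Hochbaum, D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM Journal on Computing* 17, 1988.
10. S. Im, S. Li, B. Moseley, E. Torng. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. *SODA*, 2015.
11. I. Kacem, A. R. Mahjoub. Fully polynomial time approximation scheme for the weighted flow-time minimization on a single machine with a fixed non-availability interval. *Computers & Industrial Engineering* 56, 2009.
12. B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 2000.
13. K. Khodamoradi, R. Krishnamurti, A. Rafiey, G. Stamoulis. PTAS for ordered instances of resource allocation problems with restrictions on inclusions. arXiv:1610.00082.
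14. C.-Y. Lee. Machine scheduling with an availability constraint. *Journal of Global Optimization* 9, 1996.
15. S. Lendl, U. Pferschy, E. Rener. Rescheduling with new orders under bounded disruption. *INFORMS Journal on Computing*, 2024.
16. J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.
17. J. Y.-T. Leung, C. T. Ng. Fast approximation algorithms for uniform machine scheduling with processing set restrictions. *European Journal of Operational Research* 260, 2017.
18. Z. Liu, Y. K. Ro. Rescheduling for machine disruption to minimize makespan and maximum lateness. *Journal of Scheduling* 17, 2014.
19. W. Luo, T. Luo, R. Goebel, G. Lin. On rescheduling due to machine disruption while to minimize the total weighted completion time. arXiv:1701.07498. Journal version in *Journal of Scheduling*, 2018.
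20. M. Maack, K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. arXiv:1907.03526.
21. M. Maack, S. Pukrop, A. Rodriguez Rasmussen. (In-)approximability results for interval, resource restricted, and low rank scheduling. arXiv:2203.06171.
22. N. Megow, J. Verschae. Dual techniques for scheduling on a machine with varying speed. *SIAM Journal on Discrete Mathematics* 32, 2018.
23. U. M. Schwarz. *Approximation Algorithms for Scheduling and Two-Dimensional Packing Problems*. PhD thesis, University of Kiel, 2010.
24. W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 1956.
25. Y. Yin, T. C. E. Cheng, D.-J. Wang. Rescheduling on identical parallel machines with machine disruptions to minimize total completion time. *European Journal of Operational Research* 252, 2016.
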